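# The Dense k-Subgraph Problem with Weights of Both Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an $n$-vertex graph with real edge weights of either sign, we look for a set of at most $k$ vertices whose induced weight is largest in absolute value. For every fixed $\epsilon>0$ we give a deterministic polynomial time algorithm with approximation ratio $O(n^{5/16+\epsilon})$. When all edge weights are $\pm1$ and $k\le\sqrt n$, the ratio improves to $O(n^{1/4+\epsilon})$. In that case the exponent is optimal under the planted clique hypothesis.

## 1 Introduction

Feige, Kortsarz and Peleg [FKP01] approximate the dense $k$-subgraph problem (DkS) within $O(n^\delta)$ for some $\delta<1/3$, by counting walks. They handle nonnegative weights by sorting the edges into weight classes and solving each class separately. We ask whether an exponent below $1/3$ is still attainable when weights may be negative. Both of their devices then fail. A set that is heavy in one class may have total weight zero, and walks inside the optimal set may be cancelled by walks outside it.

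The objective has to be chosen with care. Let $w(S)$ be the total weight induced by $S$. If edges of a graph get weight $1$ and non-edges get weight $-n^2$, then every set of positive weight is a clique. So maximizing $w(S)$ is NP-hard even within $n^{1-\epsilon}$ [Zuc07]. We therefore study *signed DkS*: maximize $|w(S)|$ subject to $|S|\le k$. For nonnegative weights this is DkS. With weights $1-p$ on edges and $-p$ on non-edges, it asks for the small set whose edge count deviates most from that of a graph of density $p$.

We approximate signed DkS within $O(n^{5/16+\epsilon})$, for all real weights and all $k$ (Theorem 4.1). The same ratio holds for finding a submatrix with at most $k$ rows and $k$ columns and largest absolute sum. We know of no earlier exponent below $1/2$ for these problems. For edge weights $\pm1$ and $k\le\sqrt n$ we obtain the exponent $1/4$, which is optimal under the planted clique hypothesis (Section 5). In general we do not close the gap between $1/4$ and $5/16$.

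Three related problems should be mentioned.

- *DkS with nonnegative weights.* Bhaskara, Charikar, Chlamtáč, Feige and Vijayaraghavan [BCCFV10] improved the ratio to $O(n^{1/4+\epsilon})$. Their analysis, like that of [FKP01], relies on the absence of cancellation.

- *Quadratic programming over $\{-1,0,1\}$.* Without a size constraint, Alon and Naor [AN06] approximate the largest absolute submatrix sum within a constant. Bhaskara, Charikar, Manokaran and Vijayaraghavan [BCMV12] divide a signed quadratic form by the number of nonzero variables. They obtain the ratio $\tilde O(n^{1/3})$, and $\tilde O(n^{1/4})$ in the bipartite case. Theirs is the closest earlier work. They remark that the variant with a budget of $k$ nonzero variables is harder, and do not pursue it. Up to a constant, our problem reduces to the bipartite form of that variant.

- *Positive semidefinite weights.* This case is studied in [AK10] and is essentially sparse PCA, for which [CPR16] gives the ratio $n^{1/3}$. There, low density on small sets implies small eigenvalues on small sets. For general weights this is false, as a star shows.

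Several ingredients are borrowed. Collecting small dense pieces, and recursing on a smaller vertex set, come from [FKP01]. Intersecting neighborhoods is the "hair" step of [BCCFV10]. The use of dual weights in the appendix is Grothendieck factorization, as in [Tro09]. Fourth moments were used to find sparse vectors in subspaces in [BKS14, HSSS16].

## 2 Definitions

Let $M$ be a real matrix whose rows and columns are indexed by $V=\{1,\dots,n\}$. A *sign vector* $x$ has entries in $\{-1,0,1\}$, and $|x|$ is the size of its support.

**Definition 2.1** A *$k$-pair* consists of sign vectors $x,y$ with $|x|,|y|\le k$. Its *value* is $x^TMy$ and its *density* is $x^TMy/k$. The maximum density is $d^*=d^*(M,k)$. The *degree* of row $i$ in the pair is $x_i(My)_i$, and that of column $j$ is $y_j(M^Tx)_j$.

It suffices to approximate $d^*$. Let $M$ be the weight matrix of a graph and let $k\ge2$. Clearly $kd^*\ge|w(S)|$ whenever $|S|\le k$. Conversely, splitting a $k$-pair of value $v$ by signs gives sets $S,T$ of size at most $k$ with $|\mathbf 1_S^TM\mathbf 1_T|\ge v/4$. Since
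$$\mathbf 1_S^TM\mathbf 1_T=w(S\cup T)+w(S\cap T)-w(S\setminus T)-w(T\setminus S),$$
some set of at most $2k$ vertices has absolute weight at least $v/16$. Greedily deleting vertices until at most $k$ remain keeps at least a sixth of this.

**Notation.** Fix a sufficiently small constant $\eta>0$, let $n$ be large, and put $L=n^\eta$ and $\nu=n/k$. We write $a\lesssim b$ if $a\le Cn^{c\eta}b$, where $c$ is absolute and $C$ depends only on $\eta$. At the end we take $\eta$ to be a small multiple of $\epsilon$.

$M[S,T]$ is a submatrix, $M_a$ is column $a$, and $\circ$ is the entrywise product. The norm $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix. Let $Q=M\circ M$, and let $Q(S,T)$ be the sum of $Q$ over $S\times T$. To *erase* a row or column is to replace it by zeros.

Sort the coordinates of a vector by decreasing absolute value. The initial segments of this order are its *prefixes*. Its *head* consists of the first $k$ coordinates (all of them, if there are fewer). The *blocks* of a set $S$ are the parts of a fixed partition into $\lceil|S|/k\rceil$ sets of size at most $k$.

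Each of our algorithms computes from $M$ a polynomially long *list* of subsets of $V$. A list always includes $V$ and the singletons. We *complete* it by adding the heads of $Q(\cdot,S)$ and $Q(S,\cdot)$ for every listed $S$, and then the blocks of all sets so far. A *small set* is a member of the completed list with at most $k$ elements.

**Definition 2.2** $M$ is *clean* for a list if the following hold.

- **(C1)** $Q(S,T)\le|S|+|T|$ whenever $S$ and $T$ are subsets of small sets.
- **(C2)** $\|M[S,V]\|^2\lesssim\nu$ and $\|M[V,S]\|^2\lesssim\nu$ for every small set $S$.
- **(C3)** If sign vectors $x,y$ are supported in listed sets $S,T$, then
$$x^TMy\lesssim\sqrt{|x||S|}+\sqrt{|y||T|}+\sqrt{|x||y||S||T|}\,/k .$$

In a clean matrix, entries have absolute value at most $\sqrt2$, and rows and columns have squared norm $\lesssim\nu$. Let $S$ be listed. Applying (C1) to the head of $Q(\cdot,S)$ and each block of $S$ gives
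$$Q(Y,S)\le2|S|+k\qquad\text{for every set $Y$ with }|Y|\le k. \tag{1}$$
In particular, $Q(i,S)\le2|S|/k+1$ for $i$ outside that head. Summing (C2) over the blocks of $S$ gives
$$\|M[V,S]\|^2\lesssim\nu(1+|S|/k). \tag{2}$$
The transposed statements hold as well.

## 3 An approximation ratio of $O(n^{1/3+\epsilon})$

**Theorem 3.1** *For every fixed $\epsilon>0$ there is a deterministic polynomial time algorithm $A$ that approximates $d^*$ within $O(n^\epsilon)\cdot\max[n^{3/10},\min[\sqrt k,n/k]]$. This is $O(n^{1/3+\epsilon})$ for every $k$.*

### 3.1 Cleaning

The following lemma reduces the design of an algorithm to the choice of a list. It is proved in the appendix.

**Lemma 3.2** *Consider a class of matrices closed under scaling and erasing, and a polynomial time procedure that computes a list from each of them. Let $n^{1/4}\le g\le\sqrt n$. Suppose that $d^*\lesssim g$ for every matrix in the class that is clean for its list. Then for every matrix in the class, a $k$-pair of density $\gtrsim d^*/g$ can be found in deterministic polynomial time.*

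From now on $M$ is clean for the list under discussion, and our task is to bound $d^*$.

### 3.2 Covered sets

Call $(h,\mu)$ *good for $g$* if $\mu\ge1/g$ and $\mu h^2\ge k^2/g^2$. A set is *$(h,\mu)$-covered* if it can be partitioned into parts $Y_a$, each contained in a listed set $S_a$, with $|Y_a|\ge h$ and $|Y_a|\ge\mu|S_a|$.

**Lemma 3.3** *Let $(h,\mu)$ be good for $g$, and let $Y,Z$ be $(h,\mu)$-covered sets of size at most $k$. Then $x^TMy\lesssim gk$ for all sign vectors supported in $Y$ and $Z$.*

**Proof:** Each set has at most $k/h$ parts. Applying (C3) to every pair of parts gives
$$x^TMy\lesssim\sum_{a,b}\left(\frac{|Y_a|+|Z_b|}{\sqrt\mu}+\frac{|Y_a||Z_b|}{\mu k}\right)\le\frac{2k^2}{h\sqrt\mu}+\frac k\mu\le3gk.\qquad\square$$

### 3.3 Common neighborhoods

In the rest of this section $g=L\max[n^{3/10},\sqrt k]$. For each $\tau\in\{1,L^{-1},L^{-2},\dots\}$ with $\tau\ge g/(kL)$, *class $\tau$* consists of the entries with $\tau<|M_{ij}|\le L\tau$. There are $O(1/\eta)$ classes, and the entries in no class have absolute value at most $g/k$. Let $\Gamma_\tau(i)$ be the set of columns in which row $i$ has an entry of class $\tau$.

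**Procedure 1** *For each class $\tau$, list all intersections of at most $\lceil1/\eta\rceil$ sets $\Gamma_\tau(i)$. Do the same for $M^T$.*

**Lemma 3.4** *For each class $\tau$ there is a pair $(h,\mu)$, good for $g$, with the following property. If $|Y|,|Z|\le k$ and $Y\times Z$ contains at least $12kg/\tau$ entries of class $\tau$, then some listed $S$ satisfies $|S\cap Z|\ge\max[h,\mu|S|]$. The same holds with rows and columns exchanged.*

**Proof:** Delete from $Z$ the columns having fewer than $6g/\tau$ entries of class $\tau$ in $Y$. At least $6kg/\tau$ such entries remain. Put
$$h_j=k\Big(\frac g{k\tau}\Big)^j,\qquad\mu_j=\frac kn(g\tau)^j,\qquad\text{so that}\quad h_j\mu_j=\frac{k^2}n\Big(\frac{g^2}k\Big)^j .$$
Let $r\ge1$ be least with $\mu_r\ge1/g$. Since $g\tau\ge L$, we have $r\le\lceil1/\eta\rceil$. For $1\le j<r$ we have $h_j/\mu_j\ge g^2h_j\mu_j\ge kg^4/n\ge k$.

We claim that for $1\le j\le r$, some intersection $S$ of $j$ neighborhoods has $p=|S\cap Z|\ge\max[h_j,\mu_j|S|]$. Given such an $S$ with $j<r$, put $s_i=|S\cap\Gamma_\tau(i)|$ and $p_i=|S\cap\Gamma_\tau(i)\cap Z|$. By the choice of $Z$, by (1), and since $k\le p/\mu_j$,
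$$\sum_{i\in Y}p_i\ge\frac{6pg}\tau,\qquad\sum_{i\in Y}s_i\le\frac{2|S|+k}{\tau^2}\le\frac{3p}{\mu_j\tau^2}.$$
Both inequalities also hold for $j=0$, with $S=V$ and $p$ taken to be $k$. They give $\sum_{i\in Y}(p_i-\mu_{j+1}s_i-h_{j+1})\ge2pg/\tau>0$. So some $S\cap\Gamma_\tau(i)$ serves for $j+1$, and the claim follows.

Suppose that $\tau\le\sqrt n/k$. We check that $(h_r,\mu_r)$ is good. If $r=1$, then $\mu_1h_1^2=kg^3/(n\tau)\ge k^2/g^2$, because $g^5\ge n^{3/2}$. If $r\ge2$, then $\mu_1<1/g$ gives $\tau<n/(kg^2)$, and $\mu_{r-1}<1/g$ gives $h_{r-1}\ge kg^3/n$. Hence $h_r\ge kg^6/n^2$. As $h_r\mu_r\ge g^4/n$, we get $\mu_rh_r^2\ge kg^{10}/n^3\ge k\ge k^2/g^2$.

Suppose instead that $\tau>\sqrt n/k$. Then the hypothesis on $Y\times Z$ cannot hold, so any good pair will do. Indeed, for the set $S$ with $j=1$, inequality (1) would give
$$6pg\tau\le Q(Y,S)\le\frac{2pn}{kg\tau}+k\le3pg\tau,$$
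where we used $n<k^2\tau^2$, $k\le g^2$ and $p\ge g/\tau$. $\square$

### 3.4 Algorithm A

Algorithm $A$ applies Lemma 3.2 to Procedure 1. Taking $S=V$ in (2) shows that $d^*\le\|M\|\lesssim n/k$. It remains to show that $d^*\lesssim g$.

Let $Y,Z$ be the supports of an optimal pair, and fix a class $\tau$. Apply Lemma 3.4 repeatedly, each time removing $S\cap Z$ from $Z$. Do the same for rows, starting again from the original sets. This produces $(h,\mu)$-covered sets $Y_\tau\subseteq Y$ and $Z_\tau\subseteq Z$ such that $Y\times Z$ has at most $24kg/\tau$ entries of class $\tau$ outside $Y_\tau\times Z_\tau$. Their absolute values sum to at most $24Lgk$.

Partition $Y$ and $Z$ according to membership in all the sets $Y_\tau$ and $Z_\tau$. This cuts $Y\times Z$ into $2^{O(1/\eta)}$ rectangles. A rectangle inside some $Y_\tau\times Z_\tau$ contributes $\lesssim gk$, by Lemma 3.3. Every other rectangle is disjoint from all the $Y_\tau\times Z_\tau$, so the absolute values of its entries sum to $\lesssim gk$. This proves Theorem 3.1.

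## 4 Improving over $n^{1/3}$

Algorithm $A$ already has ratio $O(n^{5/16+\epsilon})$ unless
$$n^{5/8}\le k\le n^{11/16}.$$
We assume this range throughout the section, so $\nu\le n^{3/8}$. Put $g=n^{5/16}$ and $\beta=n^{-3/16}$.

**Theorem 4.1** *For every fixed $\epsilon>0$ there is a deterministic polynomial time algorithm $B$ that approximates $d^*(M,k)$ within $O(n^{5/16+\epsilon})$, for every real matrix $M$ and every $k$. The same ratio holds for signed DkS.*

In this range, the entries in the optimal submatrix may be no larger than typical entries, so neighborhoods need not reveal anything. We count stars with four leaves instead, with signs. Summed over the optimal columns, these counts form a sum of squares, which the other rows cannot cancel. We compare this sum with the norm of the table of counts by means of the following lemma.

**Lemma 4.2** *Let $z$ be a vector with head $T$, and let $Z$ be a set of coordinates.*

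*(a) If $|S\cap Z|\lesssim\alpha\sqrt{|S|+k}$ for all prefixes $S$, then $\sum_{j\in Z\setminus T}|z_j|\lesssim\alpha\|z\|$.*

*(b) If $|S\cap Z|\lesssim h(1+|S|/k)$ for all prefixes $S$, then $\sum_{j\in Z\setminus T}|z_j|\lesssim h\|z\|_1/k$.*

**Proof:** For $s=k,2k,4k,\dots$, the coordinates with ranks in $(s,2s]$ have absolute value at most $\min[\|z\|/\sqrt s,\|z\|_1/s]$. The number of them in $Z$ is $\lesssim\alpha\sqrt s$ in case (a) and $\lesssim hs/k$ in case (b). Sum over the $O(\log n)$ values of $s$. $\square$

### 4.1 Stars with four leaves

For $U\subseteq V$, let $A$ be $M[V,U]$ with the rows in the head of $Q(\cdot,U)$ erased. Obtain $A'$ from $A$ by replacing the entries of absolute value above $\beta$ by zero. Let $B_i$ be the set of columns so affected in row $i$. For $c,a,b,e\in U$ define
$$W(c,a,b,e)=\sum_iA_{ic}A'_{ia}A'_{ib}A_{ie}.$$
Write $\|W_{cab}\|$, $\|W_{ca}\|$, $\|W_c\|$ and $\|W\|$ for the square root of the sum of $W^2$ over the indices not displayed. The *probes* of $U$ are the following vectors indexed by $U$, for all choices of the other displayed indices:
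$$e\mapsto W(c,a,b,e),\qquad b\mapsto\|W_{cab}\|,\qquad a\mapsto\|W_{ca}\|,\qquad c\mapsto\|W_c\|,$$
$$a\mapsto\|A_c\circ A'_a\|,\qquad b\mapsto\|A_c\circ A'_a\circ A'_b\| .$$

**Procedure 2** *List the following sets, both for $M$ and for $M^T$.*

1. *Generations $0,\dots,\lceil1/\eta\rceil+1$. Generation $0$ is $\{V\}$. Generation $\ell+1$ consists of all prefixes of all probes of the sets in generation $\ell$.*
2. *For each such $U$ and each row $i$, the set $B_i$ and the head of row $i$ of $AA^T$.*
3. *All prefixes of the rows of $Q^TQ$ and of the rows of $M^{\rm mid}$. Here $M^{\rm mid}$ keeps only the entries of $M$ with absolute value in $(\beta,n^{-1/16}]$.*

The list has $n^{O(1/\eta)}$ members. We shall prove that $d^*\lesssim g$ when $M$ is clean for it. We may assume that $d^*\ge24g$.

### 4.2 Some preliminary reductions

We start with an optimal pair $(x,y)$, with supports $Y,Z$, and shrink it in three steps. These steps belong to the analysis only.

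**Step 1: spreading one side.** The pair $(k/\sqrt g,1/g)$ is good for $g$. For this pair, extract parts greedily from $Y$ and from $Z$ for as long as possible, obtaining covered sets $Y'$ and $Z'$. By Lemma 3.3, $Y'\times Z'$ contributes $\lesssim gk$. So either $d^*\lesssim g$ and we are done, or one of $Y\times(Z\setminus Z')$ and $(Y\setminus Y')\times Z'$ contributes at least $d^*k/3$. Restrict the pair to that rectangle, transposing $M$ in the second case. Now
$$|S\cap Z|\le\max[k/\sqrt g,\ |S|/g]\qquad\text{for every listed }S. \tag{3}$$

**Step 2: large entries.** Delete the columns of degree below $d^*/6$. Value at least $d^*k/6$ remains.

If all columns in $Z$ have degree at least $D$ and $T$ is a small set, then (C2) gives $D|T\cap Z|\lesssim\sqrt k\sqrt{\nu|T\cap Z|}$. That is,
$$|T\cap Z|\lesssim n/D^2. \tag{4}$$
At present we may take $D=g$, so small sets contain $\lesssim n^{3/8}$ elements of $Z$. Summing over blocks shows that Lemma 4.2(b) applies, with $h=n^{3/8}$, to the vectors in item 3 of Procedure 2.

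**Claim 4.3** *The entries in $Y\times Z$ of absolute value above $\beta$ have total absolute value $\lesssim gk$.*

**Proof:** A row of $M^{\rm mid}$ has $\ell_1$ norm $\lesssim\nu/\beta\le n^{9/16}$. On $Z$, its head contributes $\lesssim n^{3/8}n^{-1/16}=g$, and the rest contributes $\lesssim n^{3/8}n^{9/16}/k\le g$.

The entries above $n^{-1/16}$ contribute at most $n^{1/16}Q(Y,Z)$, so it suffices to show that $Q(Y,Z)\lesssim kn^{1/4}$. By Cauchy–Schwarz,
$$Q(Y,Z)^2\le k\sum_{i\in V}Q(i,Z)^2=k\sum_{c\in Z}\sum_{e\in Z}(Q^TQ)_{ce}.$$
We show that each inner sum is $\lesssim\sqrt n$. Row $c$ of $Q^TQ$ has $\ell_1$ norm $\lesssim\nu^2$, so outside its head it contributes $\lesssim n^{3/8}\nu^2/k\le\sqrt n$.

Let $T$ be the intersection of its head with $Z$. The contribution of $T$ is $\sum_iQ_{ic}Q(i,T)$. Let $S$ be the head of column $c$ of $Q$. For $i\notin S$ we have $Q_{ic}\lesssim\nu/k$, so these rows give $\lesssim(\nu/k)\nu|T|\lesssim\sqrt n$. By (C1), the rows in $S$ give
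$$\int_0^2Q(\{i\in S:Q_{ic}>t\},T)\,dt\le Q(V,c)+2|T|\lesssim n^{3/8}.\qquad\square$$

**Step 3: equalizing degrees.** For $(i,j)\in Y\times Z$ put
$$f_{ij}=x_iM_{ij}y_j-|M_{ij}|\cdot\mathbf 1[\,|M_{ij}|>\beta\,].$$
By Claim 4.3, either $d^*\lesssim g$ and we are done, or the $f_{ij}$ sum to at least $d^*k/12$. Delete the columns whose $f$-sum is below $d^*/24$. Group the others by powers of two, and keep the best group. We obtain $D\ge d^*/24$ such that
$$\sum_{i\in Y}f_{ij}\ge D\quad\text{for all }j\in Z,\qquad D|Z|\gtrsim gk .$$
Write $D=\lambda g$, where $\lambda\ge1$. It now suffices to prove that $\lambda\lesssim1$.

We have $|Z|\gtrsim k/\lambda$. Degrees are at least the $f$-sums, so by (4) every small set contains $\lesssim h$ elements of $Z$, where from now on
$$h=n/D^2=n^{3/8}/\lambda^2 .$$

### 4.3 The remaining case

Choose a generation $\ell$ and a set $U$ in it so as to maximize $L^{-\ell}|U\cap Z|/\sqrt{|U|+k}$. Put
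$$N=|U|+k,\qquad K=|U\cap Z|,\qquad\alpha=K/\sqrt N,\qquad\sigma=\sqrt{N/k}.$$
Comparison with $V$ gives $\alpha\ge|Z|/\sqrt{2n}\gtrsim k/(\lambda\sqrt n)$. It also gives $L^\ell\le\sqrt{2n/k}$, so generation $\ell+1$ is listed. By maximality, Lemma 4.2(a) applies to every probe of $U$.

The set $U$ cannot be very small. Summing over its blocks gives $K\lesssim hN/k$, and hence
$$K=\alpha^2N/K\gtrsim\alpha^2k/h\gtrsim k^3/n^{11/8}\ge kn^{-1/8}. \tag{5}$$
For small $\eta$ this implies $K>kn^{-5/32}=k/\sqrt g$. So (3) gives $K\le N/g$, which means $\sqrt N\ge g\alpha$ and $K\ge g\alpha^2$. Using $k\ge n^{5/8}$, we obtain
$$n/N\lesssim\lambda^2n^{1/8},\qquad k/K\lesssim\lambda^2n^{1/16}. \tag{6}$$

Let $A,A',W$ belong to this $U$. By (1), the rows of $A$ have norm $\lesssim\sigma$. Its columns have norm $\lesssim\sqrt\nu$, and (2) gives $\|A\|\lesssim\sigma\sqrt\nu$. Replace $Z$ by $U\cap Z$, restrict $y$ accordingly, and let
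$$\Sigma=\sum_{c,a,b,e\in Z}|W(c,a,b,e)| .$$

**Claim 4.4** $\Sigma\ge(DK/2)^4/k^3$.

**Proof:** Put $f_i=\sum_{j\in Z}f_{ij}$, so that $\sum_{i\in Y}f_i\ge DK$. The rows erased in forming $A$ are a small set. By (C2) they contribute $\lesssim\sqrt{k\nu K}=DK\sqrt{h/K}$ to this sum, which is $o(DK)$ by (5). For every other row $i\in Y$, both $x_i(Ay)_i$ and $x_i(A'y)_i$ are at least $f_i$. Therefore
$$\Sigma\ge\sum_{c,a,b,e}y_cy_ay_by_eW(c,a,b,e)=\sum_{i\in V}(Ay)_i^2(A'y)_i^2\ge\sum_{i\in Y\text{ not erased}}\max[f_i,0]^4 .$$
The claim follows by convexity. $\square$

**Claim 4.5** $\|W\|\lesssim\lambda n^{9/16}\sigma^4$.

**Proof:** Put $P=AA^T$ and $P'=A'A'^T$. Expanding the square gives $\|W\|^2=\sum_{i,j}P_{ij}^2P_{ij}'^2$. Let $q_{ij}=\sum_{c\in B_i}A_{jc}^2$. Since $P_{ij}-P'_{ij}=\sum_{c\in B_i\cup B_j}A_{ic}A_{jc}$, we have $|P_{ij}-P'_{ij}|\lesssim\sigma(\sqrt{q_{ij}}+\sqrt{q_{ji}})$. As $P$ is symmetric,
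$$\|W\|^2\lesssim\sum_{i,j}P_{ij}^2\gamma_{ij},\qquad\text{where}\quad\gamma_{ij}=P_{ij}^2+\sigma^2q_{ij}\lesssim\sigma^4 .$$

Fix $i$. By (C2), the sum of $P_{ij}^2$ over $j$ in a small set is $\lesssim\nu\sigma^2$. So the head of row $i$ of $P$ and the head of $Q(\cdot,B_i)$ together contribute $\lesssim\nu\sigma^6$.

For $j$ outside both heads, $P_{ij}^2\lesssim\nu\sigma^2/k\le\sigma^2$. Also $q_{ij}\le1+2|B_i|/k$ by (1), and $|B_i|\lesssim\sigma^2/\beta^2$. Thus $\gamma_{ij}\lesssim\sigma^2+\sigma^4/(k\beta^2)$. Since $\sum_jP_{ij}^2\lesssim\|A\|^2\sigma^2\lesssim\nu\sigma^4$, summing over $i$ gives
$$\|W\|^2\lesssim n\sigma^8\left(\frac\nu{\sigma^2}+\frac\nu{k\beta^2}\right).$$
The first fraction is $n/N\lesssim\lambda^2n^{1/8}$, and the second is at most $n^{1/8}$. $\square$

**Claim 4.6** $\Sigma\lesssim\alpha^4\|W\|+\sqrt h\,\nu K^3/k$.

**Proof:** Every probe $z$, with head $T$, satisfies
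$$\sum_{j\in Z}|z_j|\lesssim\alpha\|z\|+\sum_{j\in T\cap Z}|z_j|\lesssim\alpha\|z\|+h\|z\|_\infty. \tag{7}$$
Put $m=\alpha\sigma=K/\sqrt k$. By (6), $m\gtrsim n^{1/4}/\lambda^2\ge h\beta$. Also $m\le\beta K$ and $h\beta\le\sqrt h$.

For $\xi=A_c$ or $\xi=A_c\circ A'_a$, inequality (7) gives $\sum_{b\in Z}\|\xi\circ A'_b\|\lesssim(\alpha\sigma+h\beta)\|\xi\|\lesssim m\|\xi\|$. With all sums running over $Z$, it follows that
$$\sum_{c,a}\|A_c\circ A'_a\|\lesssim Km\sqrt\nu,\qquad\sum_{c,a,b}\|A_c\circ A'_a\circ A'_b\|\lesssim Km^2\sqrt\nu. \tag{8}$$

We now sum out the indices of $W$ one at a time. The probe $e\mapsto W(c,a,b,e)$ equals $A^T\zeta$, where $\zeta=A_c\circ A'_a\circ A'_b$. By (C2) and Cauchy–Schwarz, its head contributes $\lesssim\sqrt{h\nu}\,\|\zeta\|$ on $Z$. Hence (7) and (8) give
$$\Sigma\lesssim\alpha\sum_{c,a,b}\|W_{cab}\|+\sqrt h\,\nu Km^2 .$$
For the other three indices, $\|A\|\lesssim\sigma\sqrt\nu$ gives the pointwise bounds
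$$\|W_{cab}\|\lesssim\sigma\sqrt\nu\,\beta\|A_c\circ A'_a\|,\qquad\|W_{ca}\|\lesssim\sigma^2\nu\beta,\qquad\|W_c\|\lesssim\sigma^3\nu .$$
Using these in (7), together with (8), we get
$$\sum_{c,a,b}\|W_{cab}\|\lesssim\alpha\sum_{c,a}\|W_{ca}\|+h\beta\nu\sigma Km,$$
$$\sum_{c,a}\|W_{ca}\|\lesssim\alpha\sum_c\|W_c\|+h\beta\nu\sigma^2K,\qquad\sum_c\|W_c\|\lesssim\alpha\|W\|+h\nu\sigma^3 .$$
Altogether $\Sigma\lesssim\alpha^4\|W\|+h\nu m^3+h\beta\nu Km^2+\sqrt h\,\nu Km^2$. Each of the last three terms is at most $\sqrt h\,\nu Km^2=\sqrt h\,\nu K^3/k$. $\square$

### 4.4 Algorithm B

Algorithm $B$ applies Lemma 3.2 to Procedure 2 when $n^{5/8}\le k\le n^{11/16}$, and runs algorithm $A$ otherwise. Combine the last three claims, multiply by $k^3/K^4$, and use $\alpha^4\sigma^4=K^4/k^2$. This gives
$$\lambda^4n^{5/4}=D^4\lesssim\lambda n^{9/16}k+\sqrt h\,n\,\frac kK\lesssim\lambda n^{5/4},$$
where the last step uses $k\le n^{11/16}$, $\sqrt h=n^{3/16}/\lambda$ and (6). So $\lambda\lesssim1$, and $d^*\le24D\lesssim g$. This proves Theorem 4.1.

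## 5 Edge weights $\pm1$

### 5.1 A better ratio when $k\le\sqrt n$

When all nonzero weights have the same magnitude, walks of length 2 can be used with their signs.

**Theorem 5.1** *For every fixed $\epsilon>0$, signed DkS with edge weights $\pm1$ and $k\le\sqrt n$ can be approximated within $O(n^{1/4+\epsilon})$ in deterministic polynomial time. The graph need not be complete.*

We use Lemma 3.2 for the matrices with entries in $\{0,\pm\tau\}$ for some $\tau>0$.

**Procedure 3** *List generations $0,\dots,\lceil1/\eta\rceil+1$, starting with $V$ as a set of rows. A row set $S$ has the following children for each column $a$: the row set $B_a=\{i\in S:M_{ia}\ne0\}$, and the prefixes of $z^a=M^T(\mathbf 1_S\circ M_a)$, as column sets. The children of a column set are defined by transposition.*

**Proof of Theorem 5.1:** Let $M$ be clean and nonzero, and put $d=d^*/4$. From an optimal pair, repeatedly delete rows and columns of degree below $d$. This leaves a pair $(x,y)$ of value between $2dk$ and $4dk$, with supports $Y,Z$.

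For a set $S$ of rows, let $p(S)$ be the sum of their degrees divided by $d$. Then $p(S)\ge|S\cap Y|$. Define $p$ for column sets in the same way. Choose a generation $\ell$ and a set $S$ in it that maximize $L^{-\ell}p(S)/\sqrt{|S|+k}$. By symmetry, let $S$ be a row set. Put $p=p(S)$, $N=|S|+k$ and $\alpha=p/\sqrt N$.

Comparison with $V$ shows that $\alpha\ge k/\sqrt n$ and that the children of $S$ are listed. By maximality, a child $T$ contains $\lesssim\alpha\sqrt{|T|+k}$ elements of $Y$ or $Z$, as appropriate. Put $s_a=|B_a|$. By (1), $\sum_{a\in Z}s_a\le2N/\tau^2$.

*Case 1: $N\ge k^2\tau^2$.* By Cauchy–Schwarz,
$$dp\le\tau\sum_{a\in Z}|B_a\cap Y|\lesssim\tau\alpha\sqrt{k(2N/\tau^2+k^2)}\lesssim\alpha\sqrt{kN}=p\sqrt k .$$
So $d\lesssim\sqrt k\le n^{1/4}$.

*Case 2: $N<k^2\tau^2$.* Now $\sum_{a\in Z}s_a\le2k^2$, and
$$d^2p\le\sum_{i\in S}(My)_i^2=\sum_{a\in Z}y_a\langle z^a,y\rangle\le\sum_{a\in Z}\sum_{j\in Z}|z^a_j| .$$
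By (2), $\|z^a\|\lesssim\sqrt{\nu(1+s_a/k)}\cdot\tau\sqrt{s_a}$. Cauchy–Schwarz then gives $\sum_{a\in Z}\|z^a\|\lesssim\sqrt{nN}$. By Lemma 4.2(a), the coordinates outside the heads contribute $\lesssim\alpha\sqrt{nN}$.

Suppose the head of $z^a$ contains $t$ elements of $Z$, so $t\le k$ and $t\lesssim\alpha\sqrt k$. Their contribution is at most that of the prefix of size $t$. Since $z^a/\tau$ is $M^T$ times a sign vector with support $B_a$, (C3) bounds this by $\lesssim\tau(s_a+t)$. Summing over $a$, the heads contribute
$$\lesssim N/\tau+\alpha k^{3/2}\le k\sqrt N+\alpha k^{3/2}\le2\alpha\sqrt{nN}.$$
The last step uses $\alpha\ge k/\sqrt n$, $k^2\le n$ and $k\le N$. Thus $d^2p\lesssim\alpha\sqrt{nN}=p\sqrt n$, and again $d\lesssim n^{1/4}$. $\square$

### 5.2 A matching conditional lower bound

The planted clique hypothesis states the following for each fixed $0<\epsilon<1/2$. No polynomial time algorithm distinguishes $G(n,1/2)$ from the same graph with a planted clique of size $k=\lfloor n^{1/2-\epsilon}\rfloor$.

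The reduction is the standard one. Give weight $1$ to edges and $-1$ to non-edges. The clique has weight $\binom k2$. Without it, Hoeffding's inequality and a union bound show that with high probability $|w(S)|=O(k^{3/2}\sqrt{\log n})$ for all $|S|\le k$. So under the hypothesis no polynomial time algorithm has ratio $O(n^{1/4-\epsilon})$, even in the setting of Theorem 5.1.

## Appendix

We prove Lemma 3.2, using two known facts. Singular vectors and semidefinite programs are computed accurately enough that the errors affect only constants.

**Fact 1** [AN06]. For a matrix $M$, let $\mathrm{sdp}(M)$ be the maximum of $\sum M_{ij}\langle u_i,v_j\rangle$ over unit vectors. One can find sign vectors with $x^TMy=\Omega(\mathrm{sdp}(M))$ in deterministic polynomial time. By semidefinite duality, one can also find weights $a_i,b_j\ge0$ of total $O(\mathrm{sdp}(M))$ such that $x^TMy\le\sum a_ix_i^2+\sum b_jy_j^2$ for all real $x,y$.

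**Fact 2.** For 4-wise independent uniform signs $\varepsilon_l$, we have $\mathbb E|\sum\varepsilon_lc_l|\ge\sqrt{\sum c_l^2/3}$. This follows from Hölder's inequality and the second and fourth moments. Such signs have a sample space of polynomial size.

### Matrices with at most $k$ nonzero rows

For such a matrix we approximate $d^*$ within $O(n^{1/4}\log n)$. Given a positive semidefinite $X$ with unit diagonal, put $z_j=\sqrt{M_j^TXM_j}$. Let $T$ be the head of $z$, and let $H=\sum_{j\in T}z_j$. Taking the $u_i$ to have Gram matrix $X$ shows that $\mathrm{sdp}(M[V,T])\ge H$. So Fact 1 gives a $k$-pair of value $\Omega(H)$.

The choice $X=I$ gives $H\ge kd^*/\sqrt k$, by Cauchy–Schwarz.

For a second choice, let $x$ belong to an optimal pair. There are $r\le k$ and a power of two $t$ such that $r$ coordinates of $M^Tx$ have absolute value at least $t$, and $rt=\Omega(kd^*/\log n)$. Try all $O(\log n)$ relevant values of $t$, and maximize the concave function $\sum_j\min[t^2,z_j^2]$ of $X$. For the right $t$,
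$$rt^2\le\sum_j\min[t^2,z_j^2]\le tH+n(H/k)^2,$$
and hence $H\ge\frac12rt\sqrt{k/n}$. The better of the two choices suffices, since $\min[\sqrt k,\sqrt{n/k}]\le n^{1/4}$.

### Three tests

Call a $k$-pair *dense* if its value is positive and at least $(|x|+|y|)/4$. Sign vectors of sizes $s,t\ge1$ and value at least $s+t+2st/k$ yield a dense pair. To see this, cut both supports into blocks. The sizes of all pairs of blocks sum to $s\lceil t/k\rceil+t\lceil s/k\rceil\le s+t+2st/k$.

*Test for (C1).* For small sets $S,T$, repeatedly discard a row or column whose $Q$-sum in the remaining rectangle is at most $1$. If nothing remains, (C1) holds for all subsets of $S$ and $T$. Otherwise a rectangle $S'\times T'$ remains, say with $|T'|\ge|S'|$. Fact 2 gives signs $x$ on $S'$ with $\sum_{j\in T'}|(M^Tx)_j|\ge|T'|/\sqrt3$, and hence a dense pair.

*Test for (C3).* Apply Fact 1 to $M[S,T]$, where $|S|=s$ and $|T|=t$. Either we get a dense pair, or the weights have total at most $H=O(s+t+st/k)$. In the second case let $S'=\{i:a_i>LH/s\}$ and $T'=\{j:b_j>LH/t\}$. Consider sign vectors supported in $S\setminus S'$ and $T\setminus T'$. Rescaling $x$ and $y$ reciprocally in Fact 1, and using $|x|\le s$ and $|y|\le t$, we get
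$$x^TMy\le2LH\sqrt{\frac{|x||y|}{st}}\lesssim\sqrt{|x|s}+\sqrt{|y|t}+\frac{\sqrt{|x||y|st}}k .$$
Recurse on $S'\times T$ and $(S\setminus S')\times T'$. Each call divides the area by at least $L$, so there are $2^{O(1/\eta)}$ calls. If none finds a dense pair, summing their bounds gives (C3).

*Test for (C2).* Suppose that one of the two norms is at least $4\sqrt\nu(1+\ln n)$. A unit vector $u$ is the integral over $\theta>0$ of its signed level sets $\{i:|u_i|>\theta\}$. By Cauchy–Schwarz, the square roots of their sizes integrate to at most $\sqrt{1+\ln n}$. So level sets of the top singular vectors give sign vectors of value $v\ge4\sqrt{\nu|x||y|}$, with $\min[|x|,|y|]\le k$.

Repeatedly delete a row or column whose degree is below half the average on its side. This does not decrease $v/\sqrt{|x||y|}$. Suppose that in the end $s=|y|\le t=|x|$. The other case is symmetric and is recorded separately.

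If $v\ge4t$, we get a dense pair, because $s\le k$. Otherwise $\nu s/t<1$, and every row $i$ in the support of $x$ has $(My)_i^2\ge(v/2t)^2\ge\nu s/t$. We then call $y$ a *piece*, and give each of these $t$ rows a *credit* of $\nu s/t$.

### The cleaning loop

Compute the list of the current matrix and run all the tests. If a dense pair is found, store it and erase its rows and columns. If a piece is found, store it, erase its columns, and erase every row whose total credit has reached $1$. Then start again with the new matrix. Coordinates already erased are omitted from stored vectors, so the stored values are valid for the original matrix. There are at most $2n$ rounds before one of the following occurs.

1. *The dense pairs reach total size $k$.* Add them up one at a time, negating both vectors of a pair if this is needed to make the cross terms nonnegative. The result has value at least $k/4$ and supports of size at most $2k$. Halving both supports gives a $k$-pair of density at least $1/16$.

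2. *Some $k$ rows (or columns) reach credit $1$.* A piece of size $s$ gives out credit $\nu s$, and no row receives more than $2$. So the pieces $y_l$, which are disjoint, have total size at most $2n/\nu=2k$. Each of the $k$ rows has $\sum_l(My_l)_i^2\ge1$. By Fact 2, some signed sum of the pieces has value at least $k/\sqrt3$ against suitable signs on these rows. Halving its support again gives density at least $1/16$.

3. *All tests pass.* The current matrix is clean for its list, and at most $4k$ rows and $4k$ columns have been erased.

Let $g'\lesssim g$ be the assumed bound on $d^*$ for clean matrices, with $g'\ge1$. Run the loop on $M/\rho$ for each power of two $\rho$ between $n^{-3}\max|M_{ij}|$ and $n\max|M_{ij}|$. One of these satisfies $d^*/(4g')<\rho\le d^*/(2g')$.

For this $\rho$, outcomes 1 and 2 give density at least $\rho/16\gtrsim d^*/g$ in $M$. In outcome 3, the unerased part of $M$ has optimum at most $\rho g'\le d^*/2$. The erased part is a sum of at most eight submatrices, each having at most $k$ rows or at most $k$ columns. One of them has optimum at least $d^*/16$, and we can approximate it within $O(n^{1/4}\log n)\lesssim g$ as shown above. Returning the best pair found proves Lemma 3.2. $\square$
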